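\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheoremstyle{mythm}{3pt}{3pt}{}{16pt}{\bfseries}{:}{.5em}{}
\theoremstyle{mythm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bd}{\mathbf{d}}
\DeclareMathOperator{\rd}{rd}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{On the Optimal Coding Gain of Dynamic Centralized\\ Coded Caching with Linear Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a dynamic coded caching system, users keep arriving and a cache is never updated once it is filled. If each cache holds a fraction $p$ of the library, the centralized scheme designed for exactly $K$ users has coding gain $Kp+1$, while the concatenated and the decentralized designs fall back to $Kp+o(1)$. We determine how much of the last unit a growing network can keep, for fixed $p$, many users, and arbitrarily large libraries and files. The answer is one quarter. A single uncoded placement with XOR delivery serves the first $K$ users with gain at least $Kp+\frac14-O(K^{-1/2})$, for all $K$ at once. No linear placement allows a larger constant, even if it codes across files and the delivery is nonlinear. More generally, for any fixed number of rounds with proportionally growing populations, we find the exact asymptotic region of these additive terms under linear placement. It is described by one positive semidefiniteness condition and is attained by uncoded placement. The constant $\frac14$ is that of Hardy's inequality.
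\end{abstract}

\section{Introduction}
\IEEEPARstart{V}{ideo} traffic is concentrated in peak hours, and memory at the end users makes it possible to move part of it to quieter times. Maddah-Ali and Niesen \cite{MN} showed that carefully chosen cache contents do more than this, because they let one transmission serve many different requests. In their model a server with $N$ files is connected by a shared link to $K$ users, each of which caches a fraction $p$ of the library. When $Kp$ is an integer, their scheme (the MN scheme) divides the uncoded load $K(1-p)$ by the \emph{coding gain} $Kp+1$.

For $N\ge K$ this is optimal under uncoded placement \cite{WTP,YMA}. For large $N$ it is optimal among all schemes when $Kp\ge\lceil (K-3)/2\rceil$, and always within a factor of two \cite{YMA2}. However, the MN placement depends on $K$. The decentralized scheme \cite{MNdec} does not, but its gain exceeds $Kp$ only by an amount that is exponentially small in $K$. Sequential placements with small file size were studied in \cite{JCLC}. In the hotplug model \cite{MT}, an unknown subset of a known pool of users is active. There the best uncoded placement is the MN placement for the whole pool, and its rate tends to the decentralized rate as the pool grows \cite{Tun}.

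Zhang, Zheng, Cheng and Chen \cite{ZZCC} asked whether the full centralized gain can be retained over several rounds if new users join and the existing caches are left untouched. They concatenate an MN placement for the newcomers with the MN placement of the fixed users. With equal cache sizes, the enlarged system then has gain $Kp$, one less than the MN gain. Cache-preserving designs were developed further in \cite{WCCL}, and for distributed computing in \cite{LCW}. Guarantees up to a constant factor cannot answer the question of \cite{ZZCC}, since the decentralized scheme is already order optimal and never updates a cache. What is at stake is the additive term in the gain. We write the gain for the first $K$ users as $Kp+a_K$ and call $a_K$ the \emph{bonus}.

In this paper we determine the bonuses that can be obtained together. Throughout, the cache sizes are equal, $p$ is fixed, the populations are large, and the library and the files may be arbitrarily large. Our schemes use uncoded placement and XOR delivery. Our converse holds for every linear placement and every delivery.
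\begin{itemize}
\item If the network may grow without limit, the largest bonus that can be kept at all large $K$ is exactly $\frac14$ (Theorem~\ref{th-quarter}).
\item For finitely many rounds, the attainable bonuses are characterized by a matrix inequality (Theorem~\ref{th-region}). With two rounds, a full bonus in the first forces a zero bonus in the second, which explains the loss in \cite{ZZCC}. Yet if the second population is much larger than the first, both bonuses can be close to one (Corollary~\ref{co-two}).
\item If the population grows by at most a given factor, the best uniform bonus is given by an explicit equation (Corollary~\ref{co-window}).
\end{itemize}

The scheme lets the users already present stand in for a larger number of virtual MN users, and converts between the two numbers by randomized rounding. The converse combines the rates of all rounds in one inequality. The following heuristic, which the proofs do not use, suggests where $\frac14$ comes from. A bonus $a$ for $K$ users requires the events that two of them cache a given bit to have correlation about $-a/K$ or less. Users $j$ and $k$ are first present together when $K=\max(j,k)$. Hence the matrix $I-(a/\max(j,k))_{j,k}$ should be positive semidefinite, and by Hardy's inequality \cite{HLP} the threshold for this is $a=\frac14$.

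Section~\ref{sec-model} gives the model. Section~\ref{sec-scheme} presents the main results and the scheme, and Section~\ref{sec-analysis} proves their optimality. Section~\ref{sec-conclusion} concludes the paper. The two longer proofs are in the appendices.

\section{System Model and Problem Formulation}\label{sec-model}
We write $[K]=\{1,\ldots,K\}$ and $x_+=\max(x,0)$. The cache ratio $p\in(0,1)$ is fixed, and
\[
q=1-p,\qquad \rho=q/p .
\]
Constants in $O(\cdot)$ may depend on $p$.

\subsection{The Centralized Coded Caching Model}
The server holds $N$ independent files $W_1,\ldots,W_N$, each uniform on $\mathbb{F}_2^F$. The system has two phases.
\begin{itemize}
\item Placement phase: user $k$ stores a function $Z_k$ of the library, of at most $MF$ bits. The placement is \emph{uncoded} if every $Z_k$ is a subset of the library bits. It is \emph{linear} if every $Z_k$ is a linear function of the whole library.
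\item Delivery phase: user $k\in[K]$ requests $W_{d_k}$. The server broadcasts a function $X$ of the library and of $\bd=(d_1,\ldots,d_K)$. Each user $k$ must recover $W_{d_k}$ from $X$, $Z_k$ and $\bd$. The rate is $R$ if $X$ has at most $RF$ bits for every $\bd$.
\end{itemize}

\begin{lemma}[MN scheme \cite{MN}]\label{le-MN}
If $t=KM/N$ is an integer, the rate $\frac{K-t}{t+1}$ is achievable with uncoded placement.
\end{lemma}

\subsection{Dynamic Coded Caching Problem Formulation}
Number the users in order of arrival. An \emph{$L$-user dynamic scheme} consists of one placement $Z_1,\ldots,Z_L$ and, for every $K\le L$, a delivery of rate $R_K$ for the users in $[K]$. The setting of \cite{ZZCC} concerns two of these rates, one for the fixed users and one for the fixed and mobile users together.

A finite or infinite sequence $(R_K)$ is \emph{$p$-achievable} if, for every $L$ in its range, every $N$ and every $\varepsilon>0$, there is an $L$-user dynamic scheme with $M\le(p+\varepsilon)N$ and rates at most $R_K+\varepsilon$. The bonus $a_K$ is defined by
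\begin{equation}\label{eq-bonus}
R_K=\frac{Kq}{Kp+a_K},\qquad\text{so that}\qquad \rho-R_K=\frac{\rho\,a_K}{Kp+a_K}.
\end{equation}
For a constant $\alpha$ and $K\to\infty$, it follows that
\begin{equation}\label{eq-convert}
a_K\ge\alpha-o(1)\quad\Longleftrightarrow\quad \rho-R_K\ge\frac{q}{p^2}\cdot\frac{\alpha-o(1)}{K}.
\end{equation}
A delivery for $[K]$ also serves any subset of $[K]$, since absent users can be given arbitrary requests. So we may always assume that $R_K$ is nondecreasing in $K$.

To describe $J$ rounds, fix $0=\kappa_0<\kappa_1<\cdots<\kappa_J$ and let round $j$ have $K_j=\lfloor\kappa_jQ\rfloor$ users. A nonnegative vector $(\alpha_1,\ldots,\alpha_J)$ is \emph{attainable} if, for every $\varepsilon>0$ and all large $Q$, some $p$-achievable sequence has $a_{K_j}\ge\alpha_j-\varepsilon$ for all $j$. By \eqref{eq-convert} and the monotonicity of $R_K$, it suffices to consider vectors for which $\alpha_j/\kappa_j$ is nonincreasing.

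For distributions $\nu,\mu$ on sets of users, we write $\nu\preceq\mu$ if there is a coupling of $\cS\sim\nu$ and $\cT\sim\mu$ with $\cS\subseteq\cT$. For a real $y$, the \emph{randomized rounding} $\rd(y)$ is the random variable with values in $\{\lfloor y\rfloor,\lceil y\rceil\}$ and mean $y$.

\section{The Rounding based Placement and the Coupling based Delivery Scheme}\label{sec-scheme}
\subsection{Baseline Schemes}
If all caches are refilled in every round, Lemma~\ref{le-MN} gives $a_K=1$ whenever $Kp$ is an integer. Without refilling there are three standard choices.
\begin{itemize}
\item The decentralized scheme \cite{MNdec} has $R_K=\rho(1-q^K)$, so $a_K\to0$.
\item The concatenated scheme \cite{ZZCC} has bonus $1$ for the fixed users. After the newcomers join, its rate is $\rho$ and its bonus is $0$.
\item The server may use the MN placement for a larger population $L$, with the delivery of \cite{YMA}. For $K$ proportional to $L$, this gives $a_K=K/L+o(1)$.
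\end{itemize}
Memory sharing does not help much. Let a fraction $z_i$ of each file use the MN placement for $L_i$ users, and credit it with the rate $\rho$ once $K>L_i$. Then $a_K=\sum_{i:L_i\ge K}z_iK/L_i+o(1)$ for $Q\le K\le\Lambda Q$, and so $a_Q+\sum_{Q<K\le\Lambda Q}a_K/K\le1+o(1)$. The smallest bonus in this range is therefore at most $1/(1+\ln\Lambda)+o(1)$, which vanishes as $\Lambda$ grows.

\subsection{The Proposed Dynamic Coded Caching Design and the Main Results}
\begin{theorem}\label{th-quarter}
Fix $p\in(0,1)$.
\begin{enumerate}
\item[(a)] With uncoded placement and XOR delivery, there is a $p$-achievable sequence $(R_K)_{K\ge1}$ such that
\[
R_K\le\rho-\frac{q}{4p^2K}+O(K^{-3/2}),\qquad\text{that is,}\qquad a_K\ge\frac14-O(K^{-1/2}).
\]
\item[(b)] Every sequence $(R_K)_{K\ge1}$ that is $p$-achievable with linear placement and arbitrary delivery satisfies
\[
\limsup_{L\to\infty}\frac1{\ln L}\sum_{K=1}^L(\rho-R_K)_+\le\frac{q}{4p^2}.
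\]
In particular, $\liminf_{K\to\infty}a_K\le\frac14$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th-region}
Fix $p\in(0,1)$ and $0=\kappa_0<\cdots<\kappa_J$. Put $\Delta_j=\kappa_j-\kappa_{j-1}$ and $\gamma_j=\alpha_j/\kappa_j$, and assume $\gamma_1\ge\cdots\ge\gamma_J\ge0$. Then $(\alpha_1,\ldots,\alpha_J)$ is attainable with linear placement and arbitrary delivery if and only if the matrix
\begin{equation}\label{eq-matrix}
\operatorname{diag}\Big(\frac1{\Delta_1},\ldots,\frac1{\Delta_J}\Big)-\big(\gamma_{\max(i,j)}\big)_{i,j=1}^J
\end{equation}
is positive semidefinite. In that case it is attainable with uncoded placement and XOR delivery.
\end{theorem}

Both theorems use the same scheme. Its parameters are integers $0=K_0<K_1<\cdots<K_J$, $\tilde n_0\ge0$, and
\begin{equation}\label{eq-param}
n_j=\tilde n_{j-1}+K_j-K_{j-1}\quad(1\le j\le J),\qquad \tilde n_j\ge n_j\quad(1\le j<J).
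\end{equation}
The users $K_{j-1}+1,\ldots,K_j$ form \emph{stage} $j$. The first $K_j$ users will behave as part of an MN system with $n_j$ users. Towards the next stage they stand in for $\tilde n_j$ virtual users.

Algorithm~\ref{alg-place} generates a random label $(s_1,\ldots,s_J,\cT)$. Each file is split into one packet per label, with size proportional to the probability of the label, and the packet is cached by the users in $\cT$. Let $\mu^j_s$ be the distribution of $\cT\cap[K_j]$ obtained by starting the loop at stage $j$ with $s_j=s$. It is defined for all $0\le s\le n_j$ and does not depend on the later stages. The delivery is Algorithm~\ref{alg-deliver}. Assigning pieces of a packet to several multicast groups is a familiar device in heterogeneous caching \cite{IZY}. What has to be shown here is that the assignment fills every message completely.

\begin{algorithm}[htb]
\caption{Rounding based Placement}\label{alg-place}
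\begin{algorithmic}[1]
\State $s_J\leftarrow\rd(pn_J)$, $\cT\leftarrow\emptyset$
\For{$j=J,J-1,\ldots,1$}
\State Take the users of stage $j$ together with $\tilde n_{j-1}$ virtual users, and select $s_j$ of these $n_j$ uniformly at random
\State Add the selected real users to $\cT$, and let $u$ be the number of selected virtual users
\State If $j>1$, set $s_{j-1}\leftarrow\rd(u\,n_{j-1}/\tilde n_{j-1})$
\EndFor
\State Output the label $(s_1,\ldots,s_J,\cT)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htb]
\caption{Coupling based Delivery to the Users in $[K_j]$}\label{alg-deliver}
\begin{algorithmic}[1]
\For{$s=0,1,\ldots,n_j-1$}
\State Consider the packets with $s_j=s$, which form $F_s$ bits of each file
\State For each $\cS\subseteq[K_j]$, open a message of length $\frac{n_j-s}{s+1}\,\mu^j_{s+1}(\cS)\,F_s$
\State For each user $k$, split its missing bits into pieces $Y_{k,\cS}$, $\cS\ni k$, of these lengths, with $Y_{k,\cS}$ cached by all users in $\cS\setminus\{k\}$\label{line-split}
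\State Send $\bigoplus_{k\in\cS}Y_{k,\cS}$ for each nonempty $\cS$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th-scheme}
For all parameters satisfying \eqref{eq-param}, the splitting in Line~\ref{line-split} of Algorithm~\ref{alg-deliver} is possible. The rates
\begin{equation}\label{eq-rate}
R_K=\E\Big[\frac{n_j-s_j}{s_j+1}\Big],\qquad K_{j-1}<K\le K_j,
\end{equation}
are $p$-achievable with uncoded placement and XOR delivery.
\end{theorem}
The proof is given in Appendix A.

\subsection{The Illustration of the Proposed Design}
\begin{example}
Let $p=\frac12$, $K_1=n_1=2$, $\tilde n_1=4$ and $K_2=4$. Then $n_2=6$ and $s_2=3$.
\begin{itemize}
\item {\bf Placement phase}: Each file is split into $20$ equal packets as follows.
\begin{center}
\begin{tabular}{c|ccccc}
$\cT$&$\{1\},\{2\}$&$\{1,2\}$&$\{1,3\},\{1,4\},\{2,3\},\{2,4\}$&$\{3,4\}$&$\{1,3,4\},\{2,3,4\}$\\\hline
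packets per set&1&2&3&2&1\\
$s_1$&1&2&1&0&1
\end{tabular}
\end{center}
\item {\bf Delivery phase for two users}: The $16$ packets with $s_1=1$ need $8$ XORs, and the $2$ packets with $s_1=0$ need $4$ transmissions. So $R_2=\frac35$.
\item {\bf Delivery phase for four users}: The server sends one XOR to each of $\{1,2\}$, $\{1,3\}$, $\{1,4\}$, $\{2,3\}$, $\{2,4\}$, two to each of $\{1,2,3\}$, $\{1,2,4\}$, and three to each of $\{1,3,4\}$, $\{2,3,4\}$. So $R_4=\frac{15}{20}=\frac34$. For instance, user $1$ gets its packet of type $\{2\}$ in the XOR for $\{1,2\}$. For $i=3,4$ it gets its three packets of type $\{2,i\}$ in the XORs for $\{1,2,i\}$ and $\{1,i\}$. Its packets of types $\{3,4\}$ and $\{2,3,4\}$ are in the XORs for $\{1,3,4\}$.
\end{itemize}
The scheme of \cite{ZZCC} gives $(R_2,R_4)=(\frac12,1)$, and the MN placement for four users gives $(\frac23,\frac23)$. Memory sharing between them gives only $(\frac35,\frac45)$. We do not claim optimality at such a small size.
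\end{example}

\section{Performance Analysis}\label{sec-analysis}
We need an estimate of \eqref{eq-rate} and a converse bound. They are proved in Appendices A and B respectively.

\begin{lemma}\label{le-estimate}
For parameters satisfying \eqref{eq-param}, put
\[
\Gamma_j=\sum_{i=j}^{J-1}\Big(\frac1{n_i}-\frac1{\tilde n_i}\Big)+\frac1{n_J},\qquad
\sigma_j=\sum_{i=j}^{J-1}\frac{K_{i+1}-K_i}{\tilde n_i^2},\qquad
\epsilon_j=\sum_{i=j}^J\frac1{n_i^2}.
\]
If $\sigma_j+\epsilon_j\le B/n_j$, then the rate \eqref{eq-rate} is at most
\[
\rho-\frac q{p^2}\,\Gamma_j+O\big(n_j^{-3/2}+\epsilon_j\big),
\]
where the implied constant depends only on $p$ and $B$.
\end{lemma}

\begin{theorem}\label{th-converse}
Consider an $L$-user dynamic scheme with linear placement and arbitrary delivery, and assume $\bar p=(M+1)/N<1$. Let $w_1\ge\cdots\ge w_L>0$, $V_k=w_1+\cdots+w_k$, $V_0=0$ and $0<\eta<1$. Then
\begin{equation}\label{eq-converse}
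(1-\eta)^2\sum_{k=1}^L\big(V_k^2-V_{k-1}^2\big)\Big(\frac{1-\bar p}{\bar p}-R_k\Big)_+
\le\frac{1-\bar p}{\bar p^2}\sum_{k=1}^Lw_k^2+\frac{8\sqrt{w_1^3V_L}}{\eta\,\bar p^3}.
\end{equation}
\end{theorem}
Letting $N\to\infty$ and $\varepsilon\to0$, we see that \eqref{eq-converse} holds with $\bar p=p$ for every sequence that is $p$-achievable with linear placement.

\subsection{The Case of Unlimited Growth}
\begin{proof}[Proof of Theorem~\ref{th-quarter}]
(a) We add one virtual user for every real one. That is, we take
\[
K_j=j^2,\qquad n_j=2j^2,\qquad \tilde n_j=2j^2+2j+1,
\]
which satisfies \eqref{eq-param}. Then
\[
\frac1{n_i}-\frac1{\tilde n_i}=\frac{2i+1}{2i^2(2i^2+2i+1)}\ge\frac1{4i^2}-\frac1{4(i+1)^2},
\]
so $\Gamma_j\ge1/(4j^2)$. Also $\sigma_j=O(j^{-2})$ and $\epsilon_j=O(j^{-3})$, uniformly in $J$. For $(j-1)^2<K\le j^2$, Theorem~\ref{th-scheme} and Lemma~\ref{le-estimate} give
\[
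R_K\le\rho-\frac q{4p^2j^2}+O(j^{-3})=\rho-\frac q{4p^2K}+O(K^{-3/2}).
\]
The bound does not depend on $J$, and $J$ is arbitrary.

(b) Fix an integer $\Lambda\ge2$ and let $L=\Lambda Q$. In \eqref{eq-converse} take $V_k=k/\sqrt Q$ for $k\le Q$ and $V_k=\sqrt k$ for $k\ge Q$. The weights are nonincreasing, and $V_k^2-V_{k-1}^2=1$ for $k>Q$. Moreover $\sum_k w_k^2\le1+\frac14\sum_{k=Q}^{L-1}\frac1k$ and $w_1^3V_L=\sqrt\Lambda/Q$. Letting $Q\to\infty$ and then $\eta\to0$, we get
\[
\limsup_{Q\to\infty}\sum_{Q<K\le\Lambda Q}(\rho-R_K)_+\le\frac q{p^2}\Big(1+\frac14\ln\Lambda\Big).
\]
Summing over $Q=1,\Lambda,\Lambda^2,\ldots$ bounds the upper limit in (b) by $\frac q{p^2}\big(\frac14+\frac1{\ln\Lambda}\big)$. Now let $\Lambda\to\infty$. The statement on $a_K$ follows from \eqref{eq-convert}.
\end{proof}

\begin{remark}
The placement in (a) need not know the final population. By a diagonal argument, there is a subsequence of values of $J$ along which the law of $(s_1,\ldots,s_j,\cT\cap[K_j])$ converges for every $j$. The limit laws are consistent. They inherit the conditional laws $\mu^j_s$, the cache ratio $p$ and the rate bound. So, for arbitrarily divisible files, each new stage just subdivides the existing packets, as in \cite{ZZCC}. The converse, on the other hand, allows the placement to depend on the final population.
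\end{remark}

\subsection{The Case of Finitely Many Rounds}
\begin{proof}[Proof of Theorem~\ref{th-region}]
Suppose that \eqref{eq-matrix} is positive semidefinite. After multiplying all $\alpha_j$ by $1-\varepsilon$, we may assume that it is positive definite. Put $\delta_j=\gamma_j-\gamma_{j+1}\ge0$, with $\gamma_{J+1}=0$. In the variables $Y_j=y_1+\cdots+y_j$, the quadratic form of \eqref{eq-matrix} is
\begin{equation}\label{eq-form}
\sum_{j=1}^J\Big[\frac{(Y_j-Y_{j-1})^2}{\Delta_j}-\delta_jY_j^2\Big],\qquad Y_0=0.
\end{equation}
Define
\[
\nu_1=\Delta_1,\qquad \frac1{\tilde\nu_j}=\frac1{\nu_j}-\delta_j,\qquad \nu_{j+1}=\tilde\nu_j+\Delta_{j+1}.
\]
We show by induction that the minimum of the first $j$ terms of \eqref{eq-form}, for given $Y_j$, is $(1/\nu_j-\delta_j)Y_j^2$. This is clear for $j=1$. If it holds for $j$, then setting $Y_i=Y_j$ for $i>j$ gives \eqref{eq-form} the value $(1/\nu_j-\gamma_j)Y_j^2$. Hence $1/\nu_j>\gamma_j\ge\delta_j$, and so $\nu_j\le\tilde\nu_j<\infty$. The induction step is then the identity
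\[
\min_{Y_j}\Big[\frac{Y_j^2}{\tilde\nu_j}+\frac{(Y_{j+1}-Y_j)^2}{\Delta_{j+1}}\Big]=\frac{Y_{j+1}^2}{\nu_{j+1}}.
\]
Now choose $\tilde n_0=0$ and $\tilde n_j=\max(n_j,\lceil Q\tilde\nu_j\rceil)$. Then $n_j=Q\nu_j+O(1)$ and $\tilde n_j=Q\tilde\nu_j+O(1)$. Thus $\sigma_j=O(1/Q)$, $\epsilon_j=O(1/Q^2)$ and
\[
Q\,\Gamma_j\to\gamma_j-\gamma_J+1/\nu_J\ge\gamma_j .
\]
Theorem~\ref{th-scheme}, Lemma~\ref{le-estimate} and \eqref{eq-convert} show that the vector is attainable.

Conversely, suppose that the vector is attainable and \eqref{eq-matrix} is not positive semidefinite. Then the symmetric nonnegative matrix $(\sqrt{\Delta_i\Delta_j}\,\gamma_{\max(i,j)})$ has largest eigenvalue $\lambda>1$. By the Perron--Frobenius theorem there is a nonzero $v\ge0$ with
\[
\lambda v_i=\sum_j\gamma_{\max(i,j)}\Delta_jv_j .
\]
The right side is nonincreasing in $i$, so $v$ is nonincreasing. Apply \eqref{eq-converse} with $w_k=v_j$ for $K_{j-1}<k\le K_j$, omitting users of weight zero. With $Y_j=\sum_{i\le j}\Delta_iv_i$ we have $V_{K_j}=QY_j+O(1)$. For $k\le K_j$ we have $\rho-R_k\ge\frac q{p^2}(\gamma_j-o(1))/Q$. The last term of \eqref{eq-converse} is $O(\sqrt Q)$. Dividing by $Q$, and letting $Q\to\infty$ and then $\eta\to0$, gives
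\[
\sum_j\Delta_jv_j^2\ge\sum_j\gamma_j\big(Y_j^2-Y_{j-1}^2\big)=\sum_{i,j}\gamma_{\max(i,j)}\Delta_iv_i\Delta_jv_j=\lambda\sum_j\Delta_jv_j^2 .
\]
This contradicts $\lambda>1$.
\end{proof}

\subsection{Two Rounds and Bounded Growth}
For $J=2$, Theorem~\ref{th-region} takes the following form.
\begin{corollary}\label{co-two}
Let the fixed users be a fraction $\theta\in(0,1)$ of all users, and let $\alpha_1\ge\theta\alpha_2\ge0$. The pair $(\alpha_1,\alpha_2)$ is attainable with linear placement if and only if $\alpha_1\le1$ and
\[
(1-\alpha_1)\big(1-(1-\theta)\alpha_2\big)\ge\theta(1-\theta)\alpha_2^2 .
\]
\end{corollary}
The ends of the boundary curve are $(1,0)$, which is the scheme of \cite{ZZCC}, and $(\theta,1)$, which is the MN placement for all users. The pair $\alpha_1=\alpha_2=1-\sqrt\theta$ is attainable, whereas memory sharing between the two ends gives only $\alpha_1=\alpha_2=1/(2-\theta)$.

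\begin{corollary}\label{co-window}
For $\Lambda>1$, let $\alpha^*(\Lambda)$ be the supremum of all $\alpha$ such that, for all large $Q$, some sequence that is $p$-achievable with linear placement has $a_K\ge\alpha$ for $Q\le K\le\Lambda Q$. Then
\[
\alpha^*(\Lambda)=\frac14+\omega^2,\qquad\text{where $\omega>0$ solves}\quad\omega\ln\Lambda+3\arctan(2\omega)=\pi .
\]
The supremum is the same for uncoded placement.
\end{corollary}
\begin{proof}
Let $\mathcal H$ be the integral operator on $L^2[0,\Lambda]$ with kernel $1/\max(1,x,y)$. Take $\kappa_j=r^{j-1}$ with $r^{J-1}=\Lambda$, and let all $\alpha_j=\alpha$. The matrix \eqref{eq-matrix} is positive semidefinite exactly when the step kernel equal to $\gamma_{\max(i,j)}$ on $(\kappa_{i-1},\kappa_i]\times(\kappa_{j-1},\kappa_j]$ has norm at most $1$. This kernel lies between $\alpha/r$ and $\alpha$ times the kernel of $\mathcal H$. So a uniform bonus $\alpha$ requires $\alpha\|\mathcal H\|\le r$. If $\alpha\|\mathcal H\|\le1$, then $(\alpha,\ldots,\alpha)$ is attainable, and the monotonicity of $R_K$ gives the bonus $\alpha/r-o(1)$ on the whole range. Letting $r\to1$ yields $\alpha^*(\Lambda)=1/\|\mathcal H\|$.

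Now put $\alpha=\frac14+\omega^2$ and $\vartheta=\arctan(2\omega)$, so that $\alpha=1/(4\cos^2\vartheta)$. Let $v=1$ on $[0,1]$. For $x\ge1$ let
\[
v(x)=\frac{\sin(\omega\ln x+2\vartheta)}{\sqrt x\,\sin2\vartheta},\qquad\text{so that}\qquad V(x)=\int_0^xv=\frac{\sqrt x\,\sin(\omega\ln x+\vartheta)}{\sin\vartheta}.
\]
Both $v$ and $\alpha\mathcal Hv$ are continuous, are constant on $[0,1]$, and have derivative $-\alpha V(x)/x^2$ for $x>1$. The equation for $\omega$ gives $v(\Lambda)=\alpha V(\Lambda)/\Lambda=\alpha(\mathcal Hv)(\Lambda)$, and it also gives $v>0$. Hence $v$ is a positive eigenfunction with eigenvalue $1/\alpha$. By Schur's test, $\|\mathcal H\|=1/\alpha$.
\end{proof}

The following table compares $\alpha^*(\Lambda)$ with the bound for memory sharing among the baseline schemes.
\begin{center}
\begin{tabular}{c|cccc}
growth factor $\Lambda$&$2$&$10$&$100$&$\infty$\\\hline
$1/(1+\ln\Lambda)$&$0.59$&$0.30$&$0.18$&$0$\\
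$\alpha^*(\Lambda)$&$0.65$&$0.44$&$0.35$&$0.25$
\end{tabular}
\end{center}

\section{Conclusion}\label{sec-conclusion}
For equal caches, a fixed cache ratio and large libraries, we have found the asymptotic price of never updating a cache under linear placement. A growing network can keep one quarter of the centralized bonus at every population size, and no more. For finitely many rounds the whole tradeoff is given by \eqref{eq-matrix}. Uncoded placement with XOR delivery suffices in both cases.

Three questions remain. Our converse does not cover nonlinear placement. Our scheme, like the MN scheme, uses exponentially many packets. Finally, the bonus is guaranteed when the active users are the first $K$ arrivals, as happens when the mobile users are the ones who leave. The upper bound $\frac14$ still applies if any $K$ users of an unbounded pool may be active, but we do not know whether a linear placement attains it there.

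\section*{Appendix A: The Proofs of Theorem~\ref{th-scheme} and Lemma~\ref{le-estimate}}
Let $n\ge K\ge0$ and let $\mu_0,\ldots,\mu_n$ be distributions of a set $\cT\subseteq[K]$. Fix a user $k$. Under $\mu_s$, let $C_s$ be the law of $\cT\setminus\{k\}$ given $k\in\cT$, and let $D_s$ be the law of $\cT$ given $k\notin\cT$. We call $(\mu_s)$ an \emph{$n$-family} if
\begin{enumerate}
\item[(F1)] $\mu_s\preceq\mu_{s+1}$ for $0\le s<n$;
\item[(F2)] $\mu_s(k\in\cT)=s/n$ for every user $k$;
\item[(F3)] $C_{s'}\preceq D_s$ for every user $k$, whenever $1\le s'\le s+1\le n$.
\end{enumerate}
For $K=0$ the conditions hold trivially. We show that they are preserved by the two operations of Algorithm~\ref{alg-place}.

\begin{proposition}\label{pr-add}
Let $(\mu_s)$ be an $n$-family on $[K]$. For $0\le s\le n+1$, define $\mu'_s$ as follows. Draw $\xi\in\{0,1\}$ with mean $s/(n+1)$, include user $K+1$ if $\xi=1$, and draw the other users from $\mu_{s-\xi}$. Then $(\mu'_s)$ is an $(n+1)$-family on $[K+1]$.
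\end{proposition}
\begin{proof}
For (F1), couple the bits $\xi$ and $\xi^+$ belonging to $s$ and $s+1$ so that $\xi\le\xi^+$, and note that $s-\xi\le s+1-\xi^+$. Condition (F2) holds because $\E[s-\xi]=sn/(n+1)$. For the new user, (F3) reads $\mu_{s'-1}\preceq\mu_s$, which follows from (F1).

Let $k\le K$. Under $\mu'_{s'}$ conditioned on $k\in\cT$, the bit $\xi'$ of the new user has mean $(s'-1)/n$, and the other users follow $C_{s'-\xi'}$. Under $\mu'_s$ conditioned on $k\notin\cT$, the bit $\xi$ has mean $s/n$, and the other users follow $D_{s-\xi}$. If $s'=s+1$, take $\xi'=\xi$. If $s'\le s$, take $\xi'\le\xi$. In both cases $s'-\xi'\le s-\xi+1$, so (F3) for $(\mu_s)$ applies.
\end{proof}

\begin{proposition}\label{pr-round}
Let $(\mu_s)$ be an $n$-family, $\tilde n\ge n\ge1$ and $r=n/\tilde n$. Then $\tilde\mu_u=\E[\mu_{\rd(ur)}]$, $0\le u\le\tilde n$, is an $\tilde n$-family.
\end{proposition}
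\begin{proof}
Rounding is stochastically monotone and preserves means, which gives (F1) and (F2).

For (F3), let $1\le u'\le u+1\le\tilde n$. The law $\tilde C_{u'}$ is a mixture of the laws $C_{s'}$, where the index $s'$ has the law of $\rd(u'r)$ reweighted in proportion to $s'$. The law $\tilde D_u$ is a mixture of the laws $D_s$, where $s$ has the law of $\rd(ur)$ reweighted in proportion to $n-s$. It suffices to couple the two indices so that $s'\le s+1$.

Write $ur=i+f$ with $i$ an integer and $0\le f<1$. If $u'r\le i+1$, any coupling works. Otherwise $u'=u+1$ and $u'r=i+1+f'$, where $f'=f-\zeta>0$ and $\zeta=1-r$. Then $s\in\{i,i+1\}$ and $s'\in\{i+1,i+2\}$, and we need $\Pr(s'=i+2)\le\Pr(s=i+1)$. In terms of odds, this is
\begin{equation}\label{eq-odds}
\frac{f'}{1-f'}\cdot\frac{i+2}{i+1}\le\frac f{1-f}\cdot\frac{n-i-1}{n-i}.
\end{equation}
Since $u\ge ur>i$, we have $u\ge i+1$. Hence $1-f=i+1-ur\le(i+1)\zeta$, and
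\[
\frac{1-f'}{1-f}=1+\frac\zeta{1-f}\ge\frac{i+2}{i+1}.
\]
Since $\tilde n-u\ge(\tilde n-u)r>n-i-1$, we have $\tilde n-u\ge n-i$. Hence $f=n-i-(\tilde n-u)r\le(n-i)\zeta$, and
\[
\frac{f'}f=1-\frac\zeta f\le\frac{n-i-1}{n-i}.
\]
These two inequalities give \eqref{eq-odds}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-scheme}]
A uniform subset can be drawn by deciding on one element at a time. So the selection in stage $j$ consists of $K_j-K_{j-1}$ applications of Proposition~\ref{pr-add}, and the rounding step is Proposition~\ref{pr-round}. Starting from the trivial $\tilde n_0$-family, induction shows that $(\mu^j_s)_s$ is an $n_j$-family on $[K_j]$. By (F2), each user caches the fraction $\E[s_J]/n_J=p$ of every file.

Fix $j$, $s<n_j$ and a user $k\le K_j$. Among the packets with $s_j=s$, this user misses $\frac{n_j-s}{n_j}F_s$ bits of its file. The set of users in $[K_j]$ that cache such a bit has law $D_s$. By (F2), the messages with $k\in\cS$ have total length
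\[
\frac{n_j-s}{s+1}\cdot\frac{s+1}{n_j}F_s=\frac{n_j-s}{n_j}F_s ,
\]
and at a random position in these messages the set $\cS\setminus\{k\}$ has law $C_{s+1}$. The coupling $C_{s+1}\preceq D_s$ is therefore a splitting as required in Line~\ref{line-split}. Every user in $\cS$ has cached all terms of the XOR except its own, so it can decode.

The total length of the messages is $\sum_s\frac{n_j-s}{s+1}F_s$, which gives \eqref{eq-rate}. The number of pieces does not depend on $F$, so making their lengths integers costs $O(1/F)$ in the rate and in the cache ratio.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le-estimate}]
Let $x_i=s_i/n_i$. Let $\tilde x_i=u/\tilde n_i$, where $u$ is the number of virtual users selected in stage $i+1$. The sequence $p,x_J,\tilde x_{J-1},x_{J-1},\ldots,\tilde x_j,x_j$ is a martingale with values in $[0,1]$.

The rounding step that produces $x_i$ has range at most $1/n_i$, and hence variance at most $1/(4n_i^2)$. The step $\tilde x_i-x_{i+1}$ is $-1/\tilde n_i$ times a centered hypergeometric variable with $K_{i+1}-K_i$ draws. Its conditional variance is
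\[
x_{i+1}(1-x_{i+1})\Big(\frac1{\tilde n_i}-\frac1{n_{i+1}}\Big)\frac{n_{i+1}}{n_{i+1}-1}.
\]
Write $x=x_j$ and $h=1/n_j$. We have $\E[x_{i+1}(1-x_{i+1})]\le pq$ and $\sum_{i=j}^{J-1}(1/\tilde n_i-1/n_{i+1})=h-\Gamma_j$. Therefore
\begin{equation}\label{eq-var}
\Var x\le pq\,(h-\Gamma_j)+O(h^2+\epsilon_j).
\end{equation}
By \cite{Hoe}, a centered variable $Y$ satisfies $\E e^{tY}\le e^{t^2m/8}$ if it has range $\sqrt m$, or if it is a centered hypergeometric variable with $m$ draws. Applying this to each step gives $\E e^{t(x-p)}\le e^{t^2Bh/8}$ for all real $t$. It follows that $\E|x-p|^3=O(h^{3/2})$ and $\Pr(x<p/2)\le e^{-p^2/(2Bh)}$.

The rate \eqref{eq-rate} equals $(1+h)\,\E[1/(x+h)]-1$. With $z=p+h$ we have the identity
\[
\frac1{x+h}=\frac1z-\frac{x-p}{z^2}+\frac{(x-p)^2}{z^3}-\frac{(x-p)^3}{z^3(x+h)}.
\]
Treating $x\ge p/2$ and $x<p/2$ separately shows that the last term has expectation $O(h^{3/2})$. So the rate is $\rho-qh/p^2+\Var x/p^3+O(h^{3/2})$, and \eqref{eq-var} completes the proof.
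\end{proof}

\section*{Appendix B: The Proof of Theorem~\ref{th-converse}}
Let $\Omega$ be the space of all linear forms in the $NF$ library bits. We identify a subspace $A\subseteq\Omega$ with the random variable given by the values of its forms. Thus $H(A|U)=\dim(A+U)-\dim U$. Files and linear caches are subspaces. The message $X$ is an arbitrary function of the library.

We first recall the entropy form of the Brascamp--Lieb inequality on finite groups, due to Christ \cite{Chr}. For completeness we include a proof by the standard doubling argument (cf.\ \cite{GN}).

\begin{lemma}\label{le-BL}
Let $\pi_k$ be linear maps on a finite binary vector space, and let $c>0$ and $g_k\ge0$. The maximum of $f(Y)=cH(Y)-\sum_kg_kH(\pi_kY)$ over all random vectors $Y$ is attained by the uniform distribution on a subspace.
\end{lemma}
\begin{proof}
Take a maximizer $Y$ of largest entropy and an independent copy $Y'$. We have $2H(Y)=H(Y+Y')+H(Y|Y+Y')$ and $2H(\pi_kY)\ge H(\pi_k(Y+Y'))+H(\pi_kY|Y+Y')$. Hence $2f(Y)\le f(Y+Y')+\max f$, so $Y+Y'$ is also a maximizer. Then $H(Y+Y')\le H(Y)=H(Y+Y'|Y')$, so $Y+Y'$ is independent of $Y'$. The law of $Y$ is thus invariant under translation by differences of points of its support. So it is uniform on a coset of a subspace, and translation does not change $f$.
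\end{proof}

For subspaces $A_1,\ldots,A_L$, a vector $g\ge0$ and a real $c$, define
\[
\Phi(U)=cH(\Omega|U)-\sum_kg_kH(A_k|U)
\]
for subspaces $U\subseteq\Omega$. Since $\dim U$ is modular and $\dim(A_k+U)$ is submodular,
\[
\Phi(U+U')+\Phi(U\cap U')\ge\Phi(U)+\Phi(U').
\]
So $\Phi$ has a largest maximizer $U(g,c)$. This is the usual construction of a Harder--Narasimhan filtration. We use the following monotonicity property, in the manner of Topkis \cite{Top}:
\begin{equation}\label{eq-mono}
\text{adding to $\Phi$ a nondecreasing function of $U$ can only enlarge the largest maximizer.}
\end{equation}
Indeed, let $U$ and $U'$ be the largest maximizers of $\Phi$ and of the new function $\Phi'$. Then
\[
\Phi'(U+U')-\Phi'(U')\ge\Phi(U+U')-\Phi(U')\ge\Phi(U)-\Phi(U\cap U')\ge0,
\]
so $U\subseteq U'$. In particular, $U(g,c)$ grows when $g$ increases or $c$ decreases.

\begin{proposition}\label{pr-path}
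Let $c>0$. Along any continuous, piecewise linear, coordinatewise nondecreasing path of vectors $g$ starting at $0$,
\[
cH(X)\ge\int\sum_kI\big(X;A_k\,|\,U(g,c)\big)\,dg_k .
\]
\end{proposition}
\begin{proof}
Put $\delta(g,U)=cH(X|U)-\sum_kg_kI(X;A_k|U)$. We first show that
\begin{equation}\label{eq-jump}
\delta(g,U')\le\delta(g,U)\qquad\text{if $U$ maximizes $\Phi$ at $g$ and $U\subseteq U'$.}
\end{equation}
Let $B_k=(A_k+U)\cap U'$. For $U\subseteq U''\subseteq U'$ we have $(A_k+U)\cap U''=B_k\cap U''$. So, as functions of such $U''$, both $\Phi(U'')$ and $cH(U'|U'')-\sum_kg_kH(B_k|U'')$ equal a constant plus
\[
-c\dim U''+\sum_kg_k\dim(B_k\cap U'').
\]
Hence the second function is also largest at $U''=U$. Given the value of $U$, the value of $U'$ lies in a translate of the dual space of $U'/U$, and the subspaces of this dual space correspond to the spaces $U''$. Apply Lemma~\ref{le-BL} to the conditional law of $U'$ given each value of $(U,X)$, and average. This gives
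\[
cH(U'|U,X)-\sum_kg_kH(B_k|U,X)\le cH(U'|U)-\sum_kg_kH(B_k|U),
\]
that is, $\sum_kg_kI(X;B_k|U)\le c\,[H(X|U)-H(X|U')]$. The subspaces $A_k+U$ and $U'$ are conditionally independent given their intersection $B_k$. Therefore
\[
I(X;A_k|U)=I(X;B_k|U)+I(X;A_k|B_k)\le I(X;B_k|U)+I(X;A_k|U').
\]
The last two inequalities prove \eqref{eq-jump}.

It suffices to treat a path of finite length. Along it $U(g,c)$ is nondecreasing, so it changes finitely often. While it is constant, $\delta(g,U(g,c))$ decreases by exactly the integral in the statement. At a change, the old subspace is still a maximizer by continuity, so $\delta$ does not increase by \eqref{eq-jump}. At the start $\delta\le cH(X)$. At the end $\delta\ge\delta(g,\Omega)=0$, again by \eqref{eq-jump}.
\end{proof}

We now apply this to a dynamic scheme. Let $\bd$ be uniform on $[N]^L$ and take $A_k=Z_k+W_{d_k}$. Write $U^{\bd}(g,c)$ for the largest maximizer, and define
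\[
\psi(g,c)=\frac{\E_{\bd}\max_U\Phi(U)}{NF},\qquad
P(g,c)=\frac{\E_{\bd}H(\Omega|U^{\bd}(g,c))}{NF},\qquad
G_k(g,c)=\frac{\E_{\bd}H(\Omega|A_k,U^{\bd}(g,c))}{NF}.
\]
All entropies are computed for fixed $\bd$. The functions $P$ and $G_k$ do not change when $(g,c)$ is multiplied by a positive number. For each $\bd$, $\max_U\Phi(U)$ is a maximum of finitely many linear functions of $(g,c)$. Hence $\psi$ is convex, and
\begin{equation}\label{eq-envelope}
\psi=cP-\sum_kg_k(P-G_k),\qquad d\psi=P\,dc-\sum_k(P-G_k)\,dg_k,
\end{equation}
where the second identity holds almost everywhere on each line segment.

Let $w^k=(w_1,\ldots,w_k,0,\ldots,0)$, $\psi_k(c)=\psi(w^k,c)$ and $b=w_1$. For $c\le0$ we have $\psi_k(c)=0$. For $c\ge V_k$ the subspace $U=0$ is a maximizer, so $\psi_k$ has slope $1$. The right derivative of $\psi_k$ is therefore the distribution function of a random variable $S_k\in[0,V_k]$, and
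\begin{equation}\label{eq-psi}
\psi_k(c)=\E(c-S_k)_+,\qquad \psi_k(c)\ge c-\bar pV_k .
\end{equation}
The inequality follows by taking $U=0$, since $\dim A_i\le(M+1)F$ for all $i$.

\begin{proposition}\label{pr-round-bound}
For every $K\le L$ and $c>0$,
\begin{equation}\label{eq-one}
cR_K\ge\sum_{k=1}^K\big[\psi_k(c)-\psi_{k-1}(c-w_k)\big]+\E\Big[\frac{(V_K-S_K)(c-S_K-b)_+}{S_K+b}\Big].
\end{equation}
\end{proposition}
\begin{proof}
Let $X$ be the message for the first $K$ users, let $k\le K$, and let $e_k$ be the $k$th unit vector. We claim that
\begin{equation}\label{eq-gain}
\frac1F\,\E_{\bd}\,I\big(X;A_k\,|\,U^{\bd}(g,c)\big)\ge G_k(g',c')\qquad\text{if } g'\ge g-g_ke_k\text{ and }c'\le c-g_k .
\end{equation}
Put $U^\circ=U^{\bd}(g-g_ke_k,c-g_k)$. It does not depend on $d_k$. It is the largest maximizer of $\Phi(U)-g_kH(\Omega|A_k,U)$, so \eqref{eq-mono} gives $U^{\bd}(g,c)\subseteq U^\circ\subseteq U^{\bd}(g',c')$. Since user $k$ decodes its file,
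\[
I\big(X;A_k\,|\,U^{\bd}(g,c)\big)\ge H\big(W_{d_k}\,|\,Z_k,U^{\bd}(g,c)\big)\ge H(W_{d_k}|Z_k,U^\circ).
\]
By subadditivity, the average of the right side over $d_k$ is at least $H(\Omega|Z_k,U^\circ)/N$. For every $d_k$, this is at least $H(\Omega|A_k,U^{\bd}(g',c'))/N$. This proves \eqref{eq-gain}.

Apply Proposition~\ref{pr-path} to the path described below, and average over $\bd$, using $H(X)\le R_KF$.
\begin{itemize}
\item Step 1: For $k=1,\ldots,K$ in turn, let $g=w^{k-1}+se_k$ with $s$ going from $0$ to $w_k$. In \eqref{eq-gain} take $g'=w^k-se_k$ and $c'=c-s$. By \eqref{eq-envelope}, $\frac d{ds}\psi(g',c')=-G_k(g',c')$. So this segment contributes at least $\psi_k(c)-\psi_{k-1}(c-w_k)$.
\item Step 2: Let $g=\tau w^K$ with $\tau$ going from $1$ to $\infty$. In \eqref{eq-gain} take $g'=g$ and $c'=c-\tau b$, so that $G_k(g',c')=G_k(w^K,t)$ with $t=c/\tau-b$. By \eqref{eq-envelope} and \eqref{eq-psi}, for almost every $t$,
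\[
\sum_{k\le K}w_kG_k(w^K,t)=(V_K-t)P(w^K,t)+\psi_K(t)=\E\big[(V_K-S_K)\mathbf 1\{S_K<t\}\big].
\]
Integration over $\tau$ gives the last term of \eqref{eq-one}.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-converse}]
Put $\bar\rho=(1-\bar p)/\bar p$. We may assume that $R_k$ is nondecreasing. We may also assume that $R_L\le\bar\rho$, since removing the users with $R_k>\bar\rho$ does not change the left side of \eqref{eq-converse} and does not increase the right side.

Let $\beta\in[(1-\eta)\bar p,\bar p]$, to be chosen later. Put $c_k=\beta V_k$ and $C=\bar pV_L$. We integrate \eqref{eq-one} over $0<c\le C$. For $c_{k-1}<c\le c_k$ we use $K=k$. For $c>c_L$ we use $K=L$ and drop the last term. The integral of the left side is
\begin{equation}\label{eq-left}
\frac{\beta^2}2\sum_k\big(V_k^2-V_{k-1}^2\big)R_k+\frac{C^2-c_L^2}2R_L
\le\frac{\bar\rho C^2}2-\frac{\beta^2}2\sum_k\big(V_k^2-V_{k-1}^2\big)(\bar\rho-R_k).
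\end{equation}
Let $\phi_k(c)=\int_{-\infty}^c\psi_k$. The $k$th term of the sum in \eqref{eq-one} is present for $c>c_{k-1}$, and the last term of \eqref{eq-one} is nondecreasing in $c$. So the integral of the right side is at least $I_1-I_2+I_3$, where
\begin{align*}
I_1&=\sum_k\big[\phi_k(C)-\phi_{k-1}(C-w_k)\big],\qquad
I_2=\sum_k\big[\phi_k(c_{k-1})-\phi_{k-1}(c_{k-1}-w_k)\big],\\
I_3&=\sum_k\beta w_k\,\E\Big[\frac{(V_k-S_k)(c_{k-1}-S_k-b)_+}{S_k+b}\Big].
\end{align*}
We have $\phi_0(C)=C^2/2$ and $2\sum_kw_kV_{k-1}=V_L^2-\sum_kw_k^2$. Hence \eqref{eq-psi} gives
\begin{align}
I_1&=\phi_L(C)-\frac{C^2}2+\sum_k\int_{C-w_k}^C\psi_{k-1}
\ge\phi_L(C)-\frac{C^2}2+\sum_kw_k\Big(C-\frac{w_k}2-\bar pV_{k-1}\Big)\nonumber\\
&=\phi_L(C)+\frac{\bar\rho C^2}2-\frac{1-\bar p}2\sum_kw_k^2 .\label{eq-I1}
\end{align}
In $I_2$ we shift the index of the negative terms. We use $\phi_0(-w_1)=0$, $w_{k+1}\le w_k$ and $c_k-w_k=c_{k-1}-(1-\beta)w_k$, together with the monotonicity of $\phi_k$ and $\psi_k$. This gives
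\[
I_2\le\phi_L(c_L-w_L)+\sum_k\big[\phi_k(c_{k-1})-\phi_k(c_k-w_k)\big]
\le\phi_L(C)+(1-\beta)\sum_kw_k\psi_k(c_{k-1}).
\]
With $y_k=c_{k-1}-S_k$, it follows that
\begin{equation}\label{eq-loss}
I_2-I_3\le\phi_L(C)+\sum_kw_k\,\E\ell_k,\qquad
\ell_k=(1-\beta)(y_k)_+-\frac{\beta(V_k-S_k)}{S_k+b}(y_k-b)_+ .
\end{equation}

It remains to bound $\ell_k$. If $y_k\le0$, which always holds for $k=1$, then $\ell_k=0$. If $0<y_k\le b$, then $\ell_k\le b$. If $y_k>b$, then $S_k+b\le V_{k-1}$ and
\[
\beta(V_k-S_k)\ge c_{k-1}-\beta(S_k+b)=(1-\beta)(S_k+b)+(y_k-b),
\]
so $\ell_k\le b-(y_k-b)^2/V_{k-1}$. For $k\ge2$ we have $V_{k-1}\ge b$, and in all cases
\[
\ell_k\le b\cdot\mathbf 1\big\{0<\beta V_{k-1}-S_k\le2\sqrt{bV_{k-1}}\big\}.
\]
The law of $S_k$ does not depend on $\beta$. If $\beta$ is uniform on $[(1-\eta)\bar p,\bar p]$, the event in the indicator has probability at most $2\sqrt{b/V_{k-1}}/(\eta\bar p)$. Also
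\[
\sum_{k\ge2}\frac{w_k}{\sqrt{V_{k-1}}}\le\sum_{k\ge1}\frac{w_k}{\sqrt{V_k}}\le2\sqrt{V_L}.
\]
So there is a $\beta$ for which $\sum_kw_k\E\ell_k\le4\sqrt{b^3V_L}/(\eta\bar p)$. For this $\beta$, \eqref{eq-left}, \eqref{eq-I1} and \eqref{eq-loss} yield
\[
\beta^2\sum_k\big(V_k^2-V_{k-1}^2\big)(\bar\rho-R_k)\le(1-\bar p)\sum_kw_k^2+\frac{8\sqrt{b^3V_L}}{\eta\bar p}.
\]
Since $\beta\ge(1-\eta)\bar p$, dividing by $\bar p^2$ gives \eqref{eq-converse}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{MN}
M. A. Maddah-Ali and U. Niesen, Fundamental limits of caching, {\em IEEE Transactions on Information Theory}, vol. 60, no. 5, pp. 2856--2867, 2014.

\bibitem{WTP}
K. Wan, D. Tuninetti and P. Piantanida, An index coding approach to caching with uncoded cache placement, {\em IEEE Transactions on Information Theory}, vol. 66, no. 3, pp. 1318--1332, 2020.

\bibitem{YMA}
Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, The exact rate-memory tradeoff for caching with uncoded prefetching, {\em IEEE Transactions on Information Theory}, vol. 64, no. 2, pp. 1281--1296, 2018.

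\bibitem{YMA2}
Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, Characterizing the rate-memory tradeoff in cache networks within a factor of 2, {\em IEEE Transactions on Information Theory}, vol. 65, no. 1, pp. 647--663, 2019.

\bibitem{MNdec}
M. A. Maddah-Ali and U. Niesen, Decentralized coded caching attains order-optimal memory-rate tradeoff, {\em IEEE/ACM Transactions on Networking}, vol. 23, no. 4, pp. 1029--1040, 2015.

\bibitem{JCLC}
S. Jin, Y. Cui, H. Liu and G. Caire, New order-optimal decentralized coded caching schemes with good performance in the finite file size regime, arXiv:1604.07648, 2016.

\bibitem{MT}
Y. Ma and D. Tuninetti, On coded caching systems with offline users, in Proc. {\em IEEE International Symposium on Information Theory}, 2022, pp. 1133--1138.

\bibitem{Tun}
D. Tuninetti, Hotplug coded caching: Uncoded versus row-wise coded placements, arXiv:2611.03045, 2026.

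\bibitem{ZZCC}
Q. Zhang, L. Zheng, M. Cheng and Q. Chen, On the dynamic centralized coded caching design, arXiv:1906.08539, 2019.

\bibitem{WCCL}
X. Wu, M. Cheng, L. Chen and C. Li, Coded caching design for dynamic networks, {\em IEEE Transactions on Communications}, 2024.

\bibitem{LCW}
C. Li, M. Cheng and Y. Wu, Dynamic coded distributed computing with joint file placement and Reduce function reassignment, arXiv:2609.39373, 2026.

\bibitem{HLP}
G. H. Hardy, J. E. Littlewood and G. P\'olya, {\em Inequalities}, 2nd ed., Cambridge University Press, 1952.

\bibitem{IZY}
A. M. Ibrahim, A. A. Zewail and A. Yener, Coded caching for heterogeneous systems: An optimization perspective, {\em IEEE Transactions on Communications}, vol. 67, no. 8, pp. 5321--5335, 2019.

\bibitem{Hoe}
W. Hoeffding, Probability inequalities for sums of bounded random variables, {\em Journal of the American Statistical Association}, vol. 58, no. 301, pp. 13--30, 1963.

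\bibitem{Chr}
M. Christ, The optimal constants in H\"older--Brascamp--Lieb inequalities for discrete Abelian groups, arXiv:1307.8442, 2013.

\bibitem{GN}
Y. Geng and C. Nair, The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages, {\em IEEE Transactions on Information Theory}, vol. 60, no. 4, pp. 2087--2104, 2014.

\bibitem{Top}
D. M. Topkis, Minimizing a submodular function on a lattice, {\em Operations Research}, vol. 26, no. 2, pp. 305--321, 1978.
\end{thebibliography}
\end{document}
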